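# Tree-by-Tree Accuracy of Least-Squares and Agglomerative Clustering under Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the distances of an ultrametric or additive tree on $n$ objects are observed with independent $N(0,\sigma^2)$ errors. Define the margin of an internal edge as $\sigma$ times the ratio of its length to its least-squares standard error, and let $N(x)$ be the number of internal edges with margin at most $x$. We measure reconstruction error by the number of edges that must be replaced to obtain the true tree. Up to a constant factor, this is the prune-and-regraft distance.

We show that $N$ governs this error, whatever the shape and edge lengths of the tree. Every algorithm has expected error at least a constant times $N(\sigma)$ on the tree or on a local modification of it. With probability at least $1-1/n$, the least-squares tree has error $O(N(c\sigma\sqrt{\log n}))$, where $c$ is an absolute constant. When $\sigma$ is known, a cubic-time agglomerative algorithm achieves the same bound for ultrametric trees, and a randomized one achieves $O(N(c\sigma\log n))$ for additive trees. In both cases, if all margins exceed $c\sigma\sqrt{\log n}$, then with high probability the least-squares tree has the true structure, and this structure is found in cubic time. We also show that the worst-case safety radius of least squares tends to zero for additive trees, which answers a question of Gascuel and McKenzie.

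## 1 Introduction

Let $T$ be an ultrametric or additive tree with distance matrix $D$, and suppose that we observe $\Delta=D+E$. The structure of $T$ is usually estimated either by agglomeration or by optimizing a criterion such as least squares. Agglomeration is fast, whereas optimal tree fitting is NP-hard (Křivánek and Morávek 1986; Day 1987). One would like to know how accurate each approach is, and whether the harder one is worth its cost.

Gascuel and McKenzie (2004) compared them using the safety radius of Atteson (1999). Let $l^*$ be the length of the shortest internal edge. They showed that the usual linkage algorithms recover an ultrametric tree whenever $\|E\|_\infty<l^*$, while the corresponding radius of least squares tends to zero. They also observed that simulations with Gaussian errors do not reproduce this ranking.

Gascuel and Steel (2016) therefore studied independent $N(0,\sigma^2)$ errors. They showed that exact recovery of additive trees is possible when $l^*$ exceeds about $\sigma\sqrt{2\log n}$, and impossible for some trees below about $\sigma\sqrt{\log n}$. Gaussian errors have also been studied for balanced or nearly balanced hierarchies with a common separation between levels (Balakrishnan et al. 2011; Krishnamurthy 2015; Ghoshdastidar et al. 2019). Arunachaleswaran et al. (2022) treat noisy triplets, again with a common lower bound on the edge lengths. For sequence data, Daskalakis et al. (2011) and Gronau et al. (2012) allow short edges and contract them.

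A common length threshold describes the hardest trees, but can say little about a given one. An edge surrounded by subtrees of size $q$ is estimated with a standard error of order $\sigma/q$, provided the rest of the tree is known. The difficulty is that the rest of the tree is not known, and may contain edges that no method can resolve. Mistakes at these edges could spread.

We show that, for least squares and for suitable agglomerative algorithms, the total error is at most a constant times the number of edges whose length is within a logarithmic factor of their standard error. No assumption is made on the shape of the tree or on its shortest edge. To our knowledge, no such bound was known for either approach.

Section 2 gives the definitions, and Section 3 a lower bound for all algorithms. We then analyze agglomerative algorithms for ultrametric trees (Section 4) and additive trees (Section 5). Section 6 deals with least squares in both cases, and Section 7 discusses the results.

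## 2 Notation and Definitions

There are $n\ge4$ objects. A matrix is a real vector indexed by unordered pairs of distinct objects, with Euclidean norm $\|\cdot\|$. For disjoint sets $A,B$, the *block* $A\times B$ consists of the pairs with one object in each. Its indicator is $1_{A\times B}$, and the averages of $D$ and $\Delta$ over it are $d(A,B)$ and $\delta(A,B)$. Unless otherwise stated, the entries of $E$ are independent $N(0,\sigma^2)$ with $\sigma>0$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

Trees are binary. Internal edges have lengths $l(e)\ge0$, so an unresolved tree is represented by any of its resolutions. Pendant lengths play no part in the structure and may have either sign.

An additive tree is unrooted, and $d_{ij}$ is the length of the path from $i$ to $j$. An ultrametric tree is rooted, and we identify each vertex with the *cluster* of objects below it. Then $d_{ij}=h(X)$, where $X$ is the smallest cluster containing $i$ and $j$. A cluster is *proper* if it is neither a leaf nor the root. If $X$ is proper with parent $P$, then $h(P)-h(X)=2l_X$, where $l_X$ is the length of the edge above $X$.

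**Error.** For trees $T,T'$ of the same type, consider the bijections between their vertex sets that fix the leaves, and the root if there is one. Let $\rho(T,T')$ be the least number of edges of $T$ that such a bijection fails to map to edges of $T'$. Edges of rooted trees are directed. Thus $\rho=0$ exactly when the structures agree.

Deleting the edges counted by $\rho$ leaves an agreement forest, so at most $2\rho$ subtree prune-and-regraft moves turn one tree into the other (Allen and Steel 2001; Bordewich and Semple 2005). Conversely, one move changes a bounded number of edges.

**Margins.** Let $V(T)$ be the linear space of matrices obtained from the structure of $T$ when lengths of either sign are allowed. In the ultrametric case it has the orthogonal basis $\{1_{A\times B}\}$, where $A,B$ range over the $n-1$ pairs of siblings. The *margin* $m(e)$ of an internal edge is the distance from $D$ to the hyperplane of $V(T)$ on which $e$ has length zero. Equivalently, $m(e)/\sigma$ is $l(e)$ divided by the standard error of its ordinary least-squares estimate on the true structure. We put
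$$N(x)=\#\{e:\ m(e)\le x\},\qquad m^*=\min_e m(e).$$

Let $e$ be the edge above $X$, let $A,B$ be the children of $X$, and let $C$ be its sibling. Their sizes are $a,b,c$. In the additive case, $A,B$ are the subtrees at either end of $e$, $X=A\cup B$, and $C$ is either subtree at the other end.

Two operations, called *slides*, shorten $e$ by $x$:

- Adding $2x\,1_{A\times B}$ also lengthens the edges above $A$ and $B$ by $x$.
- Subtracting $2x\,1_{X\times C}$ also shortens the edge above $C$ by $x$, and lengthens the third edge at that vertex, if any, by $x$.

**Lemma 1** *Let $q=\min\{ab,(a+b)c\}$. Then $m(e)^2\le4q\,l(e)^2$. Moreover, $m(e)^2\ge q\,l(e)^2/2$ in the ultrametric case, and for some choice of $A,B,C$ in the additive case.*

*Proof.* The slides with $x=l(e)$ give the upper bound. In the ultrametric case, orthogonality gives
$$m(e)^2=4l(e)^2\Big(\frac1{ab}+\frac1{(a+b)c}\Big)^{-1}\ge2q\,l(e)^2.$$
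In the additive case, choose the names so that $a\le b$ and the fourth subtree $G$, of size $g$, is the largest. On $V(T)$ we have $2l(e)=d(A,G)+d(B,C)-d(A,B)-d(C,G)$. This linear form has squared norm $(1/a+1/c)(1/b+1/g)\le4/(b\min\{a,c\})$. Hence $m(e)^2\ge l(e)^2\,b\min\{a,c\}\ge q\,l(e)^2/2$. $\square$

## 3 A Lower Bound for All Algorithms

An algorithm that always outputs $T$ makes no error on $T$. A lower bound must therefore involve trees close to $T$ as well.

**Theorem 1** *Let $T$ be ultrametric or additive.*

*(a) There is a family of trees containing $T$ such that every algorithm has expected error at least $N(\sigma)/675$ on some member. Each member is obtained from $T$ by at most $N(\sigma)$ modifications, each involving at most five edges and changing the matrix by less than $3\sigma$ in norm.*

*(b) If $m^*\le\sigma\sqrt{\log n}$, there is a tree of different structure, with matrix at distance $m^*$ from $D$, such that no algorithm recovers both structures with probability at least $1-1/n$.*

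*Proof.* (a) Let $m(e)\le\sigma$, and choose $A,B,C$ as in the lower bound of Lemma 1. Perform the slide with the smaller block until an internal edge being shortened has length zero. This changes the matrix by at most $\sqrt8\,\sigma$. Mark the edge so contracted, which is $e$ or adjacent to $e$. Doing this separately for each $e$ marks at least $N(\sigma)/5$ edges.

We next select at least one ninth of the marked edges. For each we choose a quartet with one leaf in each adjacent subtree, so that the quartets span disjoint subtrees of $T$. Root $T$ at a leaf $z$; in the ultrametric case, add $z$ above the root. Select a deepest marked edge. Let $P$ be its upper end and $G$ the parent of $P$. If $G=z$, take $z$ as the fourth leaf and stop. Otherwise take all four leaves below $G$, delete the subtree at $G$, suppress any resulting vertex of degree two, and repeat. We unmark all deleted or merged edges. Each selection removes at most six marks below $G$ and three at its parent.

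At each selected edge, either do nothing, or perform its slide and resolve the contracted edge in a different way, with length zero. These choices involve disjoint sets of edges, and they define the family. Each choice determines the resolution of its quartet or, in the ultrametric case, of the triple below $P$.

Two members differing in one choice have matrices less than $3\sigma$ apart. Any test between them has average error probability at least $\Phi(-3/2)>1/15$. Every wrongly resolved quartet or triple forces an edge of its span to be counted by $\rho$. Averaging over the family, as in Assouad's method, gives $N(\sigma)/(5\cdot9\cdot15)$.

(b) Project $D$ onto the hyperplane of an edge of least margin. No internal length becomes negative, and we may resolve the contracted edge differently. Any test between the two trees has average error probability at least $\Phi(-\frac12\sqrt{\log n})>1/n$. $\square$

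The margin of an edge depends only on its length and the sizes of the adjacent subtrees (for the additive case, see Vach 1989). So for $x\ge\sigma$, every member of the family in (a) has at most $6N(x)$ margins not exceeding $x$. The upper bounds below therefore hold over the whole family, up to a constant factor.

## 4 Agglomerative Algorithms

### 4.1 A Penalized Linkage

We modify average linkage in two ways. A penalty turns each average into an upper confidence bound. In addition, the set of objects that represents a cluster is updated only when its size reaches a new power of two.

The *rank* of a set $F$ is $r(F)=\lfloor\log_2|F|\rfloor$. Each current cluster contains a *core* of the same rank, and a singleton is its own core. When $F$ and $G$ are joined, $F\cup G$ is its own core if its rank exceeds both of theirs. Otherwise their ranks differ, and $F\cup G$ inherits the core of the larger one. Thus a core remains a core until the cluster containing it increases in rank.

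For a parameter $\lambda\ge0$, put
$$p(K,K')=\lambda\,2^{-(r(K)+r(K'))/2}.$$

**Algorithm U**

1. Start with $n$ singletons.
2. Join the two clusters whose cores $K,K'$ minimize the score $s(K,K')=\delta(K,K')+p(K,K')$. Break ties by a fixed order.
3. Update the cores, and repeat step 2 until one cluster remains.

A direct implementation takes $O(n^3)$ arithmetic operations.

### 4.2 Accuracy

The analysis rests on three lemmas. The first two hold for any sequence of joins. Two sets *coexist* if they are the cores of distinct clusters at the same time.

**Lemma 2** *At most $n^2$ pairs ever coexist. Suppose that $Q,Q'$ coexist, that a different pair $K,K'$ coexists then or later, and that the two blocks intersect. Then, after exchanging names if necessary, $Q\subseteq K$, $Q'\subseteq K'$ and $r(Q)+r(Q')<r(K)+r(K')$.*

*Proof.* Each join creates at most one core, which gives at most $\binom n2+\binom{n-1}2$ pairs. If $Q$ meets $K$, then $K$ is the core of the cluster that contains $Q$ at the later time. So either $K=Q$ or $r(K)>r(Q)$. In the second case $Q\subset K$, since both are clusters of the output. The same applies to $Q'$ and $K'$. $\square$

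The next lemma shows that mistakes do not spread. Time is measured by the number of joins made.

**Lemma 3** *Let $T$ be rooted, let $\hat T$ be built by a sequence of joins, and let $\beta\ge0$. Suppose that each cluster $X$ of $T$ has a time $t(X)$ at which it is a union of current clusters, called its fragments. Suppose that $t$ is $0$ at the leaves, is $n-1$ at the root, and does not decrease towards the root. Suppose also that all proper clusters $X$, with at most $k$ exceptions, satisfy:*

*(i) $l_X>\beta+56\lambda/\sqrt{ab}$, where $a,b$ are the sizes of the children of $X$;*

*(ii) if the cores $K,K'$ of two fragments of $X$ lie in a cluster $Y\subseteq X$ of $T$, then $\sum_{Y\subseteq Z\subseteq X}l_Z\le\beta+p(K,K')$, the sum being over clusters $Z$ of $T$.*

*Then $\rho(T,\hat T)\le24k$.*

*Proof.* Call the non-exceptional proper clusters *long*. Let $G_X$ be the largest fragment of $X$, with ties broken by a fixed order on sets. The other fragments of $X$ are its *strays*.

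If $X$ has children $A,B$, the *joins of $X$* are those that turn the fragments of $A$ and $B$ into the fragments of $X$. This distributes the $n-1$ joins among the $n-1$ internal vertices of $T$. We say that $X$ *fails* if $G_A$ and $G_B$ lie in different fragments of $X$. It is *regular* if its only join is that of $G_A$ with $G_B$, in which case $G_X=G_A\cup G_B$. Let $f$ be the number of vertices that fail.

A vertex with no join fails, so at most $f$ vertices have two or more joins. Hence at most $2f$ internal vertices are irregular, and together they have at most $2f$ joins. Map each leaf and each regular $X$ to $G_X$, and extend this map to a bijection fixing the root. It preserves every edge with no irregular end. Therefore $\rho(T,\hat T)\le6f$, and it remains to show that $f\le4k$.

A stray of $X$ cannot be $G_Y$ for any $Y\supseteq X$, because the fragment containing $G_X$ is preferred to it. So the join that uses it belongs to an irregular vertex. Consequently, at most $4f$ distinct sets are ever strays.

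Fix such a set $F$. The long clusters $X$ of which $F$ is a stray form a chain. Group them by the rank $r\ge r(F)$ of $G_X$, and let $Y$ and $X$ be the lowest and highest members of one group. The core of $G_Y$ is still a core at time $t(X)$, since no fragment of $X$ has rank above $r$. This core and the core of $F$ both lie in $Y$. By (ii), the sum of $l_Z-\beta$ over the group is at most $\lambda2^{-(r+r(F))/2}$. Summing over $r$ gives
$$\sum_{X\text{ long},\ F\text{ a stray of }X}(l_X-\beta)\ \le\ \frac{\lambda2^{-r(F)}}{1-2^{-1/2}}\ \le\ \frac{7\lambda}{|F|}.$$
By (i), $l_X-\beta>112\lambda/|X|$. It follows that
$$\sum_{X\text{ long},\ F\text{ a stray of }X}\frac{|F|}{|X|}\le\frac1{16}.\tag{1}$$
If $\lambda=0$, the sum is empty.

Call $X$ *scattered* if $|G_X|\le|X|/2$. Now sum (1) over all strays. Each long scattered cluster contributes at least $1/2$, so there are at most $f/2$ of them.

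Finally, suppose that a long $X$ fails and neither child is scattered. The fragments containing $G_A$ and $G_B$ have sizes above $a/2$ and $b/2$, so their penalty is at most $4\lambda/\sqrt{ab}$. Then (ii) with $Y=X$ contradicts (i). The root never fails, and leaves are not scattered. Thus every failing vertex is exceptional, or is the parent of an exceptional or long scattered cluster. This gives $f\le2k+f/2$. $\square$

To apply Lemma 3 we must control averages between clusters selected from the same data. A union bound over all possible clusters would be far too weak. Instead, we describe the selection event by inequalities on the pairs that were not joined, as Gao et al. (2024) do for selective tests. The cores make the blocks in these inequalities nested or disjoint.

In the rest of this section we allow a systematic error as well:
$$\Delta=D+E'+E,\qquad E'\text{ fixed},\quad\|E'\|_\infty\le\beta,\quad\sigma\ge0.\tag{2}$$
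The *level* at a given time is the largest score of a join made so far, initially $-\infty$.

**Lemma 4** *Assume (2), and run Algorithm U with $\lambda\ge20\sigma\sqrt{\log n}$. With probability at least $1-1/n$, every coexisting pair satisfies*
$$\min_{K\times K'}d_{ij}-\beta\ \le\ s(K,K')\ \le\ \max\Big\{L,\ \max_{K\times K'}d_{ij}+\beta+2p(K,K')\Big\},$$
*where $L$ is the level when the pair first coexists.*

*Proof.* The case $\sigma=0$ is immediate. Otherwise put $\eta=n^{-9/2}$. The average over a fixed block deviates from its mean, in a given direction, by $0.15$ times its penalty or more with probability at most $\eta$.

Fix disjoint $K,K'$, and condition on all entries outside $K\times K'$. Let $\mathcal E$ be the event that $K,K'$ coexist, and suppose that it has positive conditional probability. Consider a run in $\mathcal E$ up to their first coexistence. By Lemma 2, each earlier score either uses no entry of $K\times K'$, or belongs to an *inner* pair $Q\subseteq K$, $Q'\subseteq K'$. Joining an inner pair would make $\mathcal E$ impossible.

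By induction on time, all points of $\mathcal E$ therefore give the same run up to the first coexistence, and the same $L$. Up to a null set, $\mathcal E$ is defined by the conditions
$$s(Q,Q')>\theta(Q,Q')\quad\text{for all inner pairs}.\tag{3}$$
Here $\theta(Q,Q')\le L$ is the largest score chosen at a step at which that pair was a candidate. By Lemma 2, the inner blocks are nested or disjoint, and their penalties are at least $\sqrt2\,p$, where $p=p(K,K')$.

We need two facts about the law of $\delta(K,K')$ given (3). It is stochastically larger than the unconditional law, and it increases stochastically when the means of the entries increase.

To see this, recall that one density is below another in the likelihood ratio order if the ratio of the second to the first is nondecreasing. This order implies stochastic order, and it is preserved under convolution of log-concave densities (Shaked and Shanthikumar 2007, Theorem 1.C.9). It is also preserved when both densities are restricted to the same half-line, and restriction to an upper half-line moves a density up in this order. Now the conditional density of the sum over $K\times K'$ is built from normal densities by convolutions and restrictions to upper half-lines, working outwards through the nested blocks. Both operations preserve log-concavity, so the two facts follow by induction.

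By the first fact, the lower bound of the lemma fails with probability at most $\eta$ given $\mathcal E$.

For the upper bound, the second fact allows us to raise all means in the block to
$$M=\max\Big\{L-1.2p,\ \max_{K\times K'}d_{ij}+\beta\Big\}.$$
An inner pair with penalty $p'$ then violates (3) only if its average is at most $L-p'\le M-0.15p'$. So (3) has probability at least $1-n^2\eta\ge1/2$. Given (3), the probability that $\delta(K,K')>M+0.2p$ is therefore at most $2\eta$. Otherwise $s(K,K')\le M+1.2p$, which implies the upper bound.

The probability that $K,K'$ coexist and violate a bound is thus at most $3\eta$ times the probability that they coexist. Summing over all $K,K'$ and using Lemma 2 gives $3\eta n^2\le1/n$. $\square$

**Theorem 2** *Let $T$ be ultrametric, assume (2), and let $\lambda\ge20\sigma\sqrt{\log n}$. Let $k$ be the number of proper clusters with $l_X\le\beta+56\lambda/\sqrt{ab}$. With probability at least $1-1/n$, the output of Algorithm U satisfies $\rho(T,\hat T)\le24k$. In particular, if $\beta=0$ and $\lambda=20\sigma\sqrt{\log n}$, then with this probability*
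$$\rho(T,\hat T)\le24\,N\big(2240\,\sigma\sqrt{\log n}\big).$$

*Proof.* Assume the conclusion of Lemma 4. For a proper $X$ with parent $P$, let $t(X)$ be the last time at which the level is below $h(P)-\beta$. These times do not decrease towards the root. The first join mixing $X$ with its complement has score at least $h(P)-\beta$. Hence $X$ is a union of current clusters at time $t(X)$.

At that time every current score is at least $h(P)-\beta$, and so exceeds the level. If two current cores lie in $Y\subseteq X$, Lemma 4 gives $h(P)-\beta\le h(Y)+\beta+2p(K,K')$. This is condition (ii), and Lemma 3 applies. When $\beta=0$, Lemma 1 gives $k\le N(112\lambda)$. $\square$

With $\sigma=\lambda=0$ the argument is deterministic, and it gives the optimal safety radius $l^*$.

The modification of average linkage is needed. Consider the tree with clusters $X_j=\{1,\dots,j\}$ and $l_{X_j}=x/\sqrt{j-1}$. By Theorem 2, Algorithm U recovers it with probability at least $1-1/n$ once $x>1120\,\sigma\sqrt{\log n}$. Average linkage recovers it only if $\delta(X_j,\{j+1\})\le\delta_{j+1,j+2}$ for all $j\le n-2$. For even $j\ge n/2$ these events are independent, and each has probability at most $\Phi(3)$ when $x\le\sigma\sqrt n$. So on this tree Algorithm U tolerates more noise by a factor of order at least $\sqrt{n/\log n}$.

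## 5 The Additive Case

An additive tree becomes ultrametric when the distances to an outgroup are subtracted (Farris et al. 1970). A single object is too noisy an outgroup for our purpose, so we use a core of highest rank.

**Algorithm A**

1. Start with $n$ singletons.
2. Choose a cluster of highest rank as the outgroup, and let $O$ be its core. Among the other clusters, join the two whose cores minimize
$$s(K,K')=\delta(K,K')-\delta(K,O)-\delta(K',O)+p(K,K').$$
3. Update the cores, and repeat step 2 until two clusters remain. Join them and suppress the root.

Lemma 4 does not apply to these scores. We therefore also consider a *resampled* version, which uses the standard splitting of a Gaussian observation into independent copies (see Neufeld et al. 2024). Let $J=2\lfloor\log_2n\rfloor+1$. Draw matrices $Z_0,\dots,Z_{J-1}$ with independent $N(0,J\sigma^2)$ entries, and let $\bar Z$ be their mean. A covariance calculation shows that the matrices $\Delta+Z_j-\bar Z$ are independent observations of $D$ with error variance $J\sigma^2$. The resampled version computes the average between cores $Q,Q'$ from copy number $r(Q)+r(Q')$. Both versions take $O(n^3)$ operations.

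**Theorem 3** *Let $T$ be additive. Each of the following holds with probability at least $1-1/n$.*

*(a) If $m^*>40\sigma\sqrt{\log n}$, Algorithm A with $\lambda=10\sigma\sqrt{\log n}$ returns the structure of $T$.*

*(b) For any $T$, the resampled version with $\lambda=3\sigma\sqrt{8J\log n}=O(\sigma\log n)$ satisfies $\rho(T,\hat T)\le72\,N(112\lambda)$.*

*Proof.* Put $s_0(K,K')=d(K,K')-d(K,O)-d(K',O)$. This is $-2$ times the average distance from an object of $O$ to the path between an object of $K$ and an object of $K'$. For an internal vertex $v$, let $H(v)$ be $-2$ times its average distance from $O$. Since $O$ has the highest rank, if every average used is within one third of its penalty of its true value, then
$$s_0\le s\le s_0+2p.\tag{4}$$

(a) Call a set a *side* if it is one of the two sets of objects separated by an edge of $T$. There are at most $8n^2$ pairs of disjoint sides. Their averages all have the required accuracy, except with probability $16n^2\cdot n^{-5}\le1/n$. So (4) holds as long as every cluster formed has been a side.

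Under this hypothesis, contract the current clusters to leaves and root the tree at the outgroup. Suppose that two other clusters are not neighbors, and let $v$ be their least common ancestor. Their score is at least $H(v)$. Some neighbors $F,G$ meet strictly below $v$. Let $e$ be the edge above their parent and $p$ their penalty. Since $m(e)>4\lambda$, Lemma 1 gives $l(e)>2\lambda/\sqrt{|F||G|}\ge p$. Their score is at most $H(v)-2l(e)+2p<H(v)$. Hence neighbors are joined, and (a) follows by induction.

(b) By Lemma 2, distinct blocks read from the same copy are disjoint. Given everything read before, each new average therefore has a centered normal error of variance $J\sigma^2/(|Q||Q'|)$. At most $n^2$ averages are read, so (4) holds throughout, except with probability $2n^2\cdot n^{-4}\le1/n$. Assume that it does, and let $k=N(112\lambda)$. If $k=0$, the induction in (a) gives $\rho=0$. For $k\ge1$ we construct the root and the times required by Lemma 3.

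Initially, call the internal edges of $T$ *open* and the pendant edges *closed*. A *region* is a component of $T$ after the open edges are deleted. We maintain two properties: the open edges form a subtree, and each current cluster lies in one region.

Just before each execution of step 2, let $s$ be the least score. Orient the open edges towards the region containing $O$. The function $H$ does not decrease in this direction. Close every open edge whose nearer end $v$ has $H(v)\le s$, taking farther edges first. For each such edge, let $X$ be its far side and let $t(X)$ be the current time. Then $X$ is a union of current clusters, no open edge remains within it, and the open edges still form a subtree.

Suppose that the cores about to be joined lay in different regions before these closures. Let $v$ be the vertex nearest to the region of $O$ on the open path between them. Every path between the two cores passes through $v$, so $H(v)\le s_0\le s$. The whole open path has therefore been closed, and the second property survives the join.

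Now take a newly closed edge with far side $X$ and nearer end $v$. The outgroup is outside $X$. If the cores $K,K'$ of two fragments lie in a subtree $Y\subseteq X$, then by (4),
$$H(v)\le s(K,K')\le H(v)-2\sum_{Y\subseteq Z\subseteq X}l_Z+2p(K,K').$$
This is condition (ii) with $\beta=0$.

When two clusters remain, at most one edge is open, since two open edges would leave at least three regions containing objects. Root $T$ on the open edge or, if there is none, on the last edge closed. For every other internal edge, the side $X$ defined above is the cluster below it, and the times do not decrease towards the root. Give both children of the root the time at which their common edge was closed, or $n-2$ if it is still open, and count both as exceptions.

By Lemma 1, condition (i) requires at most $k$ further exceptions. Lemma 3 gives $\rho\le24(k+2)\le72k$, and suppressing the roots does not increase $\rho$. $\square$

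## 6 Accuracy under Least-Squares Optimization

We bound the loss of fit caused by a wrong structure, and compare it with what that structure can gain from the noise. Grouping the competing trees by a rearrangement distance follows Roch and Sly (2017), who analyzed maximum likelihood for sequence data with bounded edge lengths. Here the lengths are arbitrary and are fitted as well, so we need a quantity that controls the loss of fit, the number of competitors and their freedom to overfit.

Let $T,T'$ be rooted. For a cluster $X$ of $T$, let $\tau(X)$ be the least size of $X\triangle Y$ over the clusters $Y$ of $T'$. This is a rooted form of the transfer index of Lemoine et al. (2018). For a proper $X$ let $\nu(X)=\min\{a,b,c\}$, and put
$$\mu=\mu(T,T')=\sum_{X\text{ proper}}\min\{1,\ \tau(X)/\nu(X)\}.$$

**Lemma 5** *If $T,T'$ are ultrametric with matrices $D,D'$, then*
$$\sum_{X\text{ proper}}l_X^2\,|X|\,\tau(X)\le2\|D-D'\|^2.$$

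*Proof.* For $i\in X$, the set $Y_{X,i}=\{i\}\cup\{j:d'_{ij}\le h(X)+l_X\}$ is a cluster of $T'$. If $j\in X\triangle Y_{X,i}$, the interval between $d_{ij}$ and $d'_{ij}$ contains one half of $[h(X),h(X)+2l_X]$. For fixed $i$, these last intervals have disjoint interiors as $X$ ranges over the proper clusters containing $i$.

For fixed $(i,j)$, the sum of $l_X$ over those $X\ni i$ with $j\in X\triangle Y_{X,i}$ is thus at most $|d_{ij}-d'_{ij}|$. So the sum of their $l_X^2$ is at most $(d_{ij}-d'_{ij})^2$. Sum over ordered pairs and use $|X\triangle Y_{X,i}|\ge\tau(X)$. $\square$

**Lemma 6** *Let $T,T'$ be rooted, and let $\Pi,\Pi'$ be the orthogonal projections onto $V(T),V(T')$. Then $\rho(T,T')\le32\mu$ and $\operatorname{tr}(\Pi'(I-\Pi))\le17\mu$.*

*Proof.* Call $X$ *matched* if it is a leaf, the root, or a proper cluster with $\tau(X)<\nu(X)/4$. At most $4\mu$ clusters are unmatched. For a matched $X$, let $\varphi(X)$ be a nearest cluster of $T'$.

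Every other cluster $Z$ of $T$ differs from a proper $X$ in at least $\nu(X)$ objects. So every matched $X$ satisfies
$$\tau(X)<|X|/4,\qquad\tau(X)<|X\triangle Z|/4\quad(Z\ne X).$$
It follows that $\varphi$ is injective, and that for matched clusters
$$Z\subsetneq X\ \Longrightarrow\ |\varphi(Z)|<|\varphi(X)|.\tag{5}$$

Suppose that $P$ and its children $X,S$ are matched. Then $\tau(P),\tau(X),\tau(S)$ are all below $|X|/4$. So $\varphi(X)$ meets $\varphi(P)$, and $\varphi(X)\subsetneq\varphi(P)$ by (5).

We claim that no matched $Z$ has $\varphi(X)\subsetneq\varphi(Z)\subsetneq\varphi(P)$. By (5), such a $Z$ is either contained in $S$ or disjoint from $P$. As $\varphi(Z)$ contains more than $3|X|/4$ objects of $X$, we have $|Z|>4\tau(Z)>3|X|$, and hence $|Z\cap\varphi(Z)|>|X|$. If $Z$ is disjoint from $P$, this contradicts $\tau(P)<|X|/4$. If $Z\subseteq S$, then $\tau(S)<|X|/4$ implies that $\varphi(Z)$ meets $\varphi(S)$ but is not contained in it. Then $\varphi(Z)\supsetneq\varphi(S)$, which contradicts (5). This proves the claim.

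Call $P$ *intact* if $P,X,S$ are matched and $\varphi(X),\varphi(S)$ are the children of $\varphi(P)$. At most $8\mu$ internal vertices are unmatched or have an unmatched child. By the claim, any other non-intact vertex has a child whose image has its parent outside the range of $\varphi$. At most $4\mu$ clusters of $T'$ lie outside this range, and each has two children. So at most $16\mu$ internal vertices are not intact. Extending $\varphi$ to a bijection gives $\rho\le32\mu$.

Since the two spaces have the same dimension,
$$\operatorname{tr}(\Pi'(I-\Pi))=\operatorname{tr}(\Pi(I-\Pi'))=\sum_P\frac{\|(I-\Pi')1_{X\times S}\|^2}{|X||S|}.$$
Each term is at most $1$. If $P$ is intact, comparison with $1_{\varphi(X)\times\varphi(S)}$ bounds its term by
$$\frac{\tau(X)|S|+|\varphi(X)|\tau(S)}{|X||S|}\le\frac{2\tau(X)}{|X|}+\frac{2\tau(S)}{|S|}.$$
Leaves have $\tau=0$, and proper clusters have $\nu(X)\le|X|/2$. So the intact terms sum to at most $\mu$. $\square$

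**Theorem 4** *Let $T$ be ultrametric or additive. With probability at least $1-1/n$, every tree $T'$ of the same type that fits $\Delta$ at least as well in least squares as the best tree with the structure of $T$ satisfies*
$$\rho(T,T')\le64\,N\big(7100\,\sigma\sqrt{\log n}\big).$$
*In particular, this holds for every global least-squares optimum.*

*Proof.* We first put both cases in rooted form. In the additive case, for an object $z$ and a matrix $M$, let $(\Gamma_zM)_{ij}=M_{ij}-M_{iz}-M_{jz}$ for $i,j\ne z$, with value zero on pairs containing $z$. Let $T_z$ be $T$ with $z$ removed and its neighbor taken as the root. The map $\Gamma_z$ turns the matrix of an additive tree into that of the corresponding ultrametric tree on the other objects, with the same internal lengths. Moreover, $V(T_z)\subseteq V(T)$ and $\rho(T,T')\le\rho(T_z,T'_z)$.

For every $M$, the matrix $M-\Gamma_zM$ consists of pendant lengths only, and so lies in $V(T)$. By Cauchy–Schwarz, $\sum_z\|\Gamma_zM\|^2\le9(n-2)\|M\|^2$, so some $z$ has $\|\Gamma_zM\|\le3\|M\|$. Such reductions are standard in tree fitting (see Ailon and Charikar 2011). In the ultrametric case, let $\Gamma_z$ be the identity and $T_z=T$.

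Put $x=7100\,\sigma\sqrt{\log n}$ and $k=N(x)$, and call the $k$ edges with margin at most $x$ *short*. Let $V_0\subseteq V(T)$ be the subspace on which their lengths vanish. Decompose $E=E_0+E_1+R$ orthogonally, with $E_0\in V_0$, $E_0+E_1\in V(T)$ and $R\perp V(T)$. The three terms are independent. Let $\tilde D=D+E_0$, with edge lengths $\tilde l$. We use three events.

*First,* short edges have $\tilde l(e)=l(e)$. For any other internal edge, $\tilde l(e)-l(e)$ is centered normal with standard deviation at most $\sigma l(e)/m(e)$. Except with probability $n^{-2}$, all internal edges therefore have $\tilde l(e)\ge l(e)/2$. In particular, $\tilde D$ is the matrix of a tree with the structure of $T$.

*Second,* $E_1$ has $k$ independent $N(0,\sigma^2)$ coordinates. So $\|E_1\|^2\le8k\sigma^2\log n$, except with probability $2n^{-3}$.

*Third,* condition on $E_0$, and fix $z$ and a structure $T'_z\ne T_z$. Let $\mu=\mu(T_z,T'_z)$ and $j=\lceil32\mu\rceil$. By Lemma 6, $1\le\rho(T_z,T'_z)\le32\mu$, so $j\le64\mu$. Let $\Pi_W$ be the projection onto the span $W$ of $V(T'_z)$ and $\Gamma_z\tilde D$. Since $R\perp V(T_z)$, Lemma 6 also gives
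$$\mathbb E\|\Pi_WR\|^2\le\sigma^2(17\mu+1)\le2j\sigma^2.$$
A $\sigma$-Lipschitz function of a standard normal vector exceeds its mean by $\sigma t$ with probability at most $e^{-t^2/2}$. Taking $t^2=12j\log n$ gives
$$\|\Pi_WR\|\le5\sigma\sqrt{j\log n}\le40\sigma\sqrt{\mu\log n},\tag{6}$$
except with probability $n^{-6j}$. A structure within distance $j$ of $T_z$ is specified by at most $j$ pairs consisting of a vertex and its new parent. There are at most $(2n)^{2j}\le n^{3j}$ such structures. So (6) holds for all $z$ and all $T'_z\ne T_z$, except with probability $n\sum_{j\ge1}n^{-3j}\le2n^{-2}$.

The three events hold together with probability at least $1-1/n$. Let $T'$ be as in the theorem, with matrix $D'$ and a structure different from that of $T$. Put $M=D'-\tilde D$, choose $z$ with $\|\Gamma_zM\|\le3\|M\|$, and let $\mu=\mu(T_z,T'_z)$. From $\|\Delta-D'\|\le\|\Delta-\tilde D\|$ we get
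$$\|M\|^2\le2\langle E_1,M\rangle+2\langle R,\Gamma_zM\rangle\le\|M\|\big(2\|E_1\|+240\,\sigma\sqrt{\mu\log n}\big).$$
Hence $\|M\|^2\le241^2\sigma^2(\mu+k)\log n$.

On the other hand, if the edge above a proper cluster $X$ of $T_z$ is not short, Lemma 1 gives
$$x^2\le4l_X^2|X|\nu(X)\le16\,\tilde l_X^{\,2}|X|\nu(X).$$
The short edges contribute at most $k$ to $\mu$. Applying Lemma 5 to $\Gamma_z\tilde D$ and $\Gamma_zD'$, we obtain
$$x^2(\mu-k)\le16\sum_X\tilde l_X^{\,2}|X|\tau(X)\le32\|\Gamma_zM\|^2\le288\|M\|^2.$$
Since $7100^2\ge3\cdot288\cdot241^2$, it follows that $\mu-k\le(\mu+k)/3$. Thus $\mu\le2k$, and Lemma 6 gives $\rho\le64k$. $\square$

Theorems 2, 3(a) and 4 together give the following.

**Corollary 1** *Let $T$ be ultrametric or additive, let $\sigma$ be known, and suppose that $m^*>7100\,\sigma\sqrt{\log n}$. With probability at least $1-2/n$, the least-squares structure is unique, is that of $T$, and is returned in $O(n^3)$ operations by Algorithm U or Algorithm A, respectively.*

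By Theorem 1(b), the order of this threshold cannot be lowered near any tree if the true structure is to be recovered with probability $1-1/n$.

Randomness of the errors is essential in Theorem 4. Gascuel and McKenzie (2004) asked whether their negative result for least squares extends to additive trees. A variant of their example shows that it does.

**Proposition 1** *For additive trees with $n=2q+2$ leaves and $q>4$, the safety radius of ordinary least squares is at most $l^*/(\sqrt q-1)$.*

*Proof.* Let an edge separate two leaves $i,j$ from subtrees $C,G$ of size $q$, and let all internal edges have length $l^*$. For $0<x\le l^*$, put error $-x$ on $\{i\}\times C$ and $\{j\}\times G$, error $+x$ on $\{i\}\times G$ and $\{j\}\times C$, and zero elsewhere. The errors sum to zero across every edge of $T$. So $E\perp V(T)$, and the best residual sum of squares on this structure is $4qx^2$.

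Now contract the central edge by adding $2l^*$ to $d_{ij}$, and lengthen the pendant edges of $i$ and $j$ by $x$. Then subtract $2x$ on $\{i\}\times C$ and on $\{j\}\times G$. These two slides create an edge separating $\{i\}\cup C$ from $\{j\}\cup G$, and leave all internal lengths nonnegative. The resulting matrix agrees with $\Delta$ except at $ij$, and its residual sum of squares is $4(l^*+x)^2$. This is smaller as soon as $x>l^*/(\sqrt q-1)$. $\square$

## 7 Discussion

Under independent Gaussian errors of equal variance, we have shown that:

1. No algorithm can avoid an error of order $N(\sigma)$ over a family of local modifications of a given tree.
2. Least squares attains this order once the threshold is raised by a factor of order $\sqrt{\log n}$.
3. When $\sigma$ is known, agglomeration does the same in polynomial time, with a further factor of order $\sqrt{\log n}$ for partial recovery of additive trees.

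These results account for the contrast noted by Gascuel and McKenzie (2004). Least squares has a vanishing safety radius, but under Gaussian errors it is close to optimal on every tree. Average linkage has the optimal safety radius, but can miss the Gaussian threshold by a factor of order $\sqrt{n/\log n}$. Algorithm U shows that this weakness is not inherent in agglomeration.

The constants have not been optimized. For exact recovery under a bound on $l^*$ alone, the constant of Gascuel and Steel (2016) is better than ours. Also, $\rho$ counts rearrangements, so a small error does not guarantee that a particular cluster is recovered, and our upper bounds are uninformative when most edges have small margins. They therefore do not replace results on finding large unresolved groups.

It remains open whether the extra factor in Theorem 3(b) can be removed. It would also be useful to extend the margin to correlated errors, such as those of distances estimated from sequences.
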